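# The Price of Energy Stability in Swarm-Based Optimization: Sharp Bounds for Explicit Schemes on Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The swarm-based inertial algorithms of Gu and Wang dissipate the mechanical energy of every agent at every step. We determine how fast an explicit scheme with this property can be. Let $N\ge2$ agents be released at rest from one point, within distance $D$ of a minimizer of an $L$-smooth convex objective. Let $\tau$ be the tolerance, and let $Q=LD^2/\tau>4$. However the agents communicate, every explicit energy-stable scheme needs at least $(Q-4)/(8N)$ steps in the worst case. We construct one that needs at most $Q/(8N)+O(\sqrt Q)$ steps and remains energy stable on nonconvex $L$-smooth objectives. Thus the constant $1/8$ is sharp when $N=o(\sqrt Q)$, and Nesterov's complexity $O(\sqrt Q)$ is attainable exactly when $N$ is at least of order $\sqrt Q$. The stabilized iteration of Gu and Wang needs at least $(Q-4)/4$ steps, for every $N$ and every explicit rule of mass exchange.

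## 1. Introduction

Swarm-based methods search for the minimum of an objective $F$ with several communicating agents. In the swarm-based gradient descent of Lu, Tadmor and Zenginoğlu [1], mass passes to the agents with low objective values and controls their step sizes. Gu and Wang [2] added inertia. They assign to agent $i$ the mechanical energy
$$E_i=\frac{m_i+\epsilon}{2}\|\mathbf v_i\|^2+w_iF(\mathbf x_i),\qquad i=1,\dots,N,$$
and construct two schemes, SBI-IMEX and SBI-SIMEX, designed so that no $E_i$ ever increases. One motivation for inertia is acceleration. It is therefore natural to ask how much speed this energy law permits, and whether more agents permit more.

Without an energy law, the answer for convex objectives is classical. Suppose that $\nabla F$ is $L$-Lipschitz and a minimizer lies within distance $D$. For a tolerance $\tau$, put
$$Q=LD^2/\tau .$$
Gradient descent with steps increasing to $2/L$ takes at most $(1+o(1))Q/8$ steps [3]. Nesterov's method takes $O(\sqrt Q)$ steps, which is optimal in high dimension [4, 5]. The exact oracle complexity is also known [6, 7], even from an arbitrary history of evaluations [8].

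Obstructions to acceleration have been proved for particular update formulas, such as the heavy-ball iteration [9, 10] and gradient descent with predetermined steps [11]. Monotone accelerated methods exist [12], but they evaluate $F$ at trial points that need not descend. These results do not determine the cost of an energy law imposed wherever $F$ is evaluated.

We study all *explicit* swarm schemes. These evaluate $F$ only at the agents' positions and, as in [2], fix the new state before evaluating $F$ there. Consider deterministic first-order energy-stable schemes of this kind, with all agents released at rest from one point. Let $n^\star$ be the least number of steps that guarantees tolerance $\tau$ on the convex objectives above, in every dimension. For $N\ge2$ and $Q>4$ we prove
$$\max\left\{\frac{Q-4}{8N},\ \sqrt{\frac{3Q}{32}}-1\right\}\ \le\ n^\star\ \le\ \frac{Q}{8N}+30\sqrt Q+50. \tag{1.1}$$
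The second lower bound is the classical one. The first holds already in one dimension, and it allows randomization and derivatives of any order.

The reason for the factor $N$ is that an agent entering unexplored ground must give up energy, in case the objective turns upward there. The agents behind it pay nothing. A swarm can therefore share the cost by taking turns in front. Exchanging mass within the iteration of [2] cannot do this, and SBI-SIMEX needs at least $(Q-4)/4$ steps for every $N$. Its worst-case step count can thus be divided by at least $(2-o(1))N$ when $N=o(\sqrt Q)$.

In §2 we recall the schemes of [2] and define the class under study. In §3 we prove the lower bounds, including one for nonzero initial velocities. In §4 we construct a relay scheme attaining the upper bound, together with variants that have a common time step or no inertia. §5 concludes.

## 2. Swarm-based inertial method

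Let $\mathcal F_L$ be the class of $F\in C^2(\mathbb R^d)$ with $\|\nabla^2F\|\le L$. Let $\mathcal C_L$ consist of its convex members that attain their minimum $F^\star$. For fixed $\epsilon>0$ and weights $w_i>0$, we use the normalized energies
$$K_i^n=\frac{m_i^n+\epsilon}{2w_i}\|\mathbf v_i^n\|^2,\qquad \mathcal E_i^n=K_i^n+F(\mathbf x_i^n)=E_i^n/w_i .$$

With time step $h$, friction $R$ and $\Delta\mathbf x_i^n=\mathbf x_i^{n+1}-\mathbf x_i^n$, the iteration of [2] is
$$\begin{aligned}\Delta\mathbf x_i^n&=h\mathbf v_i^{n+1},\\ (m_i^n+\epsilon)(\mathbf v_i^{n+1}-\mathbf v_i^n)&=-\Big(hR(m_i^n+\epsilon)+\tfrac12(m_i^{n+1}-m_i^n)\Big)\mathbf v_i^{n+1}-hw_i\big(\nabla F(\mathbf x_i^n)+\kappa\,\Delta\mathbf x_i^n\big).\end{aligned}\tag{2.1}$$
The new masses are computed from the old masses and the values $F(\mathbf x_j^n)$. SBI-IMEX has $\kappa=0$, and SBI-SIMEX has $\kappa\ge L$. As in the stability theorems of [2], we leave out the merging and removal of agents.

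The inner product of the second equation with $\mathbf v_i^{n+1}/w_i$ gives
$$K_i^{n+1}-K_i^n+\big(\nabla F(\mathbf x_i^n),\Delta\mathbf x_i^n\big)\le-\Gamma_i^n\|\Delta\mathbf x_i^n\|^2,\qquad \Gamma_i^n=\kappa+\frac{R(m_i^n+\epsilon)}{hw_i}. \tag{2.2}$$
By Taylor's formula, the energy does not increase when $\Gamma_i^n\ge L/2$.

**Remark 2.1.** For SBI-IMEX this condition reads $h\le2R(m_i^n+\epsilon)/(w_iL)$. The factor $m_i^n+\epsilon$ is absent from the step restriction printed in [2], and it is needed. On $F=Lx^2/2$, an agent at rest whose mass stays zero has its position multiplied by $1-h^2w_iL/(\epsilon(1+hR))$. Its energy then increases if $\epsilon$ is small and $x\ne0$.

We now keep the energy law and discard the formula.

**Definition 2.1.** An *explicit swarm scheme* starts from a state independent of $F$. It computes all $\mathbf x_i^{n+1}$, $\mathbf v_i^{n+1}$ and $m_i^{n+1}\ge0$ from the earlier states and from the values and derivatives of $F$ at the points $\mathbf x_j^k$ with $k\le n$ and $1\le j\le N$. The rule may depend on $L$, $D$ and $\tau$.

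- It is *first-order* if it uses only $F$ and $\nabla F$.
- It is *energy stable* on a class if $\mathcal E_i^{n+1}\le\mathcal E_i^n$ for all $i$, all $n$ and every $F$ in the class.
- It *reaches tolerance $\tau$ within $n$ steps* if $F(\mathbf x_i^k)-F^\star\le\tau$ for some $i$ and some $k\le n$.

The definition requires neither mass conservation nor a relation between velocity and displacement. Theorem 4.2 shows that (1.1) is unchanged when both are imposed.

## 3. Lower bounds for energy-stable swarms

### 3.1. Motion on an incline

Suppose that the initial positions lie in a hyperplane. This holds if they coincide, and also whenever $d\ge N$. Let $s(\mathbf x)$ be the signed distance to the hyperplane, and let $K=\max_iK_i^0$.

Fix $\gamma>0$ and run the scheme on the incline $F_\infty=-\gamma s$. The front of the swarm is
$$X_n=\max\{s(\mathbf x_i^k):k\le n,\ 1\le i\le N\},\qquad X_0=0 .$$

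We compare the incline with objectives that turn upward just past the front. These are one-sided versions of the Huber functions used in [13] for gradient descent. Let $q_\delta$ be the convolution of $\frac L2t_+^2$ with a smooth probability density compactly supported in $(0,\delta)$. Then
$$\tfrac L2(t-\delta)_+^2\le q_\delta(t)\le\tfrac L2t_+^2,\qquad L(t-\delta)_+\le q_\delta'(t)\le Lt_+,\qquad 0\le q_\delta''\le L .$$
Define
$$F_{b,\delta}(\mathbf x)=-\gamma s(\mathbf x)+q_\delta(s(\mathbf x)-b).$$
This function belongs to $\mathcal C_L$ and equals $F_\infty$ on a neighborhood of $\{s\le b\}$. It attains its minimum at some level $s\in[b+\gamma/L,\ b+\gamma/L+\delta]$.

**Lemma 3.1.** *The front satisfies*
$$\Gamma X_n^2\le n(K+\gamma X_n)\tag{3.1}$$
*in each of the following cases.*

*(a) The scheme is explicit and energy stable on $\mathcal C_L$, and $\Gamma=L/(2N)$.*

*(b) The scheme is (2.1) with any explicit mass rule, and $\Gamma>0$ is a lower bound for all $\Gamma_i^n$ in every run.*

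*Proof.* (a) Put $S_n=\sum_i\big(K_i^n-\gamma s(\mathbf x_i^n)\big)$ for the run on $F_\infty$. The functions $F_\infty$ and $F_{X_n,\delta}$ agree near every position occupied up to step $n$. Since the scheme is explicit, the two runs have the same states up to and including step $n+1$. The energy law on $F_{X_n,\delta}$, summed over the agents, gives
$$S_{n+1}+\sum_iq_\delta\big(s(\mathbf x_i^{n+1})-X_n\big)\le S_n .$$
Letting $\delta\to0$, we obtain
$$S_{n+1}+\tfrac L2(X_{n+1}-X_n)^2\le S_n .$$
Now $S_0\le NK$ and $S_n\ge-N\gamma X_n$. Summation and the Cauchy–Schwarz inequality yield $\frac L2X_n^2\le nN(K+\gamma X_n)$.

(b) Sum (2.2) over the first $k\le n$ steps of agent $i$. This gives
$$\Gamma s(\mathbf x_i^k)^2\le n\Gamma\sum_{j<k}\|\Delta\mathbf x_i^j\|^2\le n\big(K+\gamma s(\mathbf x_i^k)\big).$$
Choose $i$ and $k$ with $s(\mathbf x_i^k)=X_n$. ∎

### 3.2. Number of steps

**Theorem 3.1.** *Let $d\ge1$, $N\ge1$ and $Q>4$, and let the initial positions lie in a hyperplane. Take a scheme and $\Gamma$ as in either case of Lemma 3.1. If*
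$$n<\frac\Gamma L\cdot\frac{Q-4}{4(1+K/\tau)},$$
*then there is an $F\in\mathcal C_L$, with a minimizer within distance $D$ of each initial position, on which the scheme does not reach tolerance $\tau$ within $n$ steps.*

*In particular, from rest, every explicit scheme that is energy stable on $\mathcal C_L$ needs at least $(Q-4)/(8N)$ steps in the worst case. With any explicit mass rule, SBI-SIMEX needs at least $(Q-4)/4$ steps, and SBI-IMEX under the restriction of Remark 2.1 needs at least $(Q-4)/8$.*

*Proof.* Set $\gamma=2\tau/D$ and $X=\frac D2-\frac{\gamma}{2L}=\frac D2(1-2/Q)$. Then
$$\Gamma X^2\ge\frac\Gamma L\cdot\frac{\tau(Q-4)}4>n(K+\tau)\ge n(K+\gamma X).$$
Since $t^2/(K+\gamma t)$ increases for $t>0$, (3.1) implies $X_n<X$.

Choose $0<\delta<X-X_n$ and $b=D-\gamma/L-\delta=2X-\delta$. As $b\ge X_n$, the first $n$ steps on $F=F_{b,\delta}$ are those on $F_\infty$. The minimum of $F$ is attained at a level in $[D-\delta,D]$. Evaluation at $s=D-\delta$ gives $F^\star\le-\gamma(D-\delta)+\gamma^2/(2L)$. Hence, for all $i$ and $k\le n$,
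$$F(\mathbf x_i^k)-F^\star\ge\gamma(D-\delta-X_n)-\frac{\gamma^2}{2L}>\gamma(D-X)-\frac{\gamma^2}{2L}=\tau .$$
The three special cases have $K=0$ and $\Gamma=L/(2N)$, $L$ and $L/2$, respectively. ∎

**Remark 3.1.** Case (a) uses only the monotonicity of $\sum_i\mathcal E_i^n$. It also covers randomized schemes that are almost surely energy stable on each $F\in\mathcal C_L$. To see this, apply the energy law to the countably many $F_{b,\delta}$ with rational parameters, and let $b\downarrow X_n$ and $\delta\downarrow0$. Then (3.1) holds almost surely. It bounds $X_n$ by a nonrandom number below $X$, so a single objective defeats almost every run.

The second lower bound in (1.1) combines Nesterov's quadratic [4, Theorem 2.1.7] with the rotation argument of [5]. We include the proof because a swarm makes $N$ evaluations per step.

**Lemma 3.2.** *Let $d\ge(N+2)n+1$. For every deterministic first-order explicit scheme started at the origin, there is an $F\in\mathcal C_L$ with a minimizer of norm at most $D$ such that*
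$$F(\mathbf x_i^k)-F^\star\ge\frac{3LD^2}{32(n+1)^2}\qquad\text{for all } i \text{ and all } k\le n .$$

*Proof.* Put $J=2n+1$, $\rho^2=3D^2/(J+1)$ and
$$\varphi(t)=\frac L8\Big(t_1^2+\sum_{j<J}(t_j-t_{j+1})^2+t_J^2-2\rho t_1\Big).$$
Its Hessian lies between $0$ and $L$. Its minimizer $t_j=\rho(1-\frac j{J+1})$ has norm at most $D$. Its minimum over vectors supported on the first $k$ coordinates is $-\frac{L\rho^2}8(1-\frac1{k+1})$. The values for $k=n$ and $k=J$ differ by the stated amount.

Let $F(\mathbf x)=\varphi\big((\mathbf o_1,\mathbf x),\dots,(\mathbf o_J,\mathbf x)\big)$. Choose the orthonormal vectors $\mathbf o_j$ successively, each orthogonal to all positions at steps $k\le\min\{j-1,n\}$. This is consistent, because the values and gradients at step $k$ then involve only $\mathbf o_1,\dots,\mathbf o_{k+1}$. Every position up to step $n$ is orthogonal to $\mathbf o_{n+1},\dots,\mathbf o_J$, which proves the claim. ∎

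## 4. Swarm-based relay method

Replacing $F$, $\tau$ and $w_i$ by $F/L$, $\tau/L$ and $Lw_i$, we take $L=1$. Throughout this section $N\ge2$. We first construct the points to be visited and then assign them to agents.

### 4.1. Inertial iteration

Start from $\mathbf y_0=\mathbf u_0$ and $\mathbf p_0=0$. For $k\ge0$, set
$$\mathbf g_k=\nabla F(\mathbf y_k),\qquad \mathbf u_{k+1}=\mathbf y_k-\mathbf g_k,\qquad \mathbf d_k=\mathbf u_{k+1}-\mathbf u_k,\qquad \mathbf y_{k+1}=\mathbf u_{k+1}+\mathbf p_{k+1},\tag{4.1}$$
where $\mathbf p_{k+1}$ is specified below. Note that $\mathbf p_k=\mathbf d_k+\mathbf g_k$. With $H_0=F(\mathbf y_0)$, define
$$f_{k+1}=F(\mathbf y_k)-\tfrac12\|\mathbf g_k\|^2,\qquad H_{k+1}=f_{k+1}+\tfrac12\|\mathbf p_{k+1}\|^2,\qquad \ell_k=H_k-F(\mathbf y_k).$$
Taylor's formula at $\mathbf y_k$ can be written as
$$F(\mathbf y)\le f_{k+1}+\tfrac12\|\mathbf y-\mathbf u_{k+1}\|^2\qquad\text{for all }\mathbf y. \tag{4.2}$$
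Thus $H_{k+1}$ is an upper bound for $F(\mathbf y_{k+1})$ that is known before the point is visited. The number $\ell_k\ge0$ will be the energy lost by the agent that visits $\mathbf y_k$.

Let $\lambda_k=\min\{k/3,\,2N\}$. We call $k$ an *inertial step* if $k\ge9$ and $\ell_k\ge\frac12\|\mathbf d_k\|^2$, and we set
$$\mathbf p_{k+1}=\begin{cases}\dfrac{(\lambda_k-2)\mathbf d_k-\mathbf g_k}{\lambda_{k+1}-1}&\text{at an inertial step},\\[2mm] 0&\text{otherwise}.\end{cases}\tag{4.3}$$
This is a momentum iteration of the type in [4, 6]. Its coefficients are chosen so that $N$ agents can together afford the losses $\ell_k$.

**Lemma 4.1.** *For every $F\in\mathcal F_1$ and $k\ge0$,*
$$0\le\ell_k\le N(H_k-H_{k+1}),\qquad\|\mathbf g_k\|^2\le4(H_k-H_{k+1}).\tag{4.4}$$
*At an inertial step, moreover,*
$$\|\mathbf d_k\|^2\le2\ell_k\le\lambda_k(H_k-H_{k+1}).\tag{4.5}$$

*Proof.* By definition,
$$H_k-H_{k+1}=\ell_k+\tfrac12\|\mathbf g_k\|^2-\tfrac12\|\mathbf p_{k+1}\|^2 .$$
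This proves (4.4) when $\mathbf p_{k+1}=0$.

At an inertial step, $3\le\lambda_k\le\lambda_{k+1}$. Since $\lambda_k(\lambda_k-2)+1=(\lambda_k-1)^2$, the Cauchy–Schwarz inequality gives
$$\|\mathbf p_{k+1}\|^2\le(1-2/\lambda_k)\|\mathbf d_k\|^2+\|\mathbf g_k\|^2 .$$
Together with $\|\mathbf d_k\|^2\le2\ell_k$, this yields $H_k-H_{k+1}\ge2\ell_k/\lambda_k\ge\ell_k/N$.

Finally, $\mathbf p_{k+1}$ is a multiple, by a factor in $(0,1]$, of a convex combination of $\mathbf d_k$ and $-\mathbf g_k$. The weight of $-\mathbf g_k$ is at most $1/2$. Hence $\|\mathbf p_{k+1}\|^2\le\|\mathbf d_k\|^2+\frac12\|\mathbf g_k\|^2$, and so $H_k-H_{k+1}\ge\frac14\|\mathbf g_k\|^2$. ∎

For the rest of this subsection, let $F\in\mathcal C_1$. Translate so that the origin is a minimizer and $F^\star=0$, and assume $\|\mathbf y_0\|\le D$. By (4.2), $0\le f_k\le H_k$ for $k\ge1$.

We use the standard inequality for convex functions with $1$-Lipschitz gradient [4, Theorem 2.1.5]:
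$$F(\mathbf y)\ge F(\mathbf y_k)+(\mathbf g_k,\mathbf y-\mathbf y_k)+\tfrac12\|\nabla F(\mathbf y)-\mathbf g_k\|^2 .$$
Taking $\mathbf y=0$, and then $\mathbf y=\mathbf y_{k-1}$ for $k\ge1$, gives
$$f_{k+1}\le(\mathbf g_k,\mathbf u_{k+1}),\qquad f_{k+1}-f_k\le(\mathbf g_k,\mathbf d_k).\tag{4.6}$$
Since $\ell_k-\frac12\|\mathbf d_k\|^2=f_k-f_{k+1}+(\mathbf g_k,\mathbf d_k)$, every step $k\ge9$ is inertial.

The form (4.6) and the auxiliary point $\mathbf z_k$ below are familiar from the analysis of accelerated methods [6, 8]. For $k\ge9$, put
$$\mathbf z_k=\mathbf u_k+(\lambda_k-1)\mathbf p_k,\qquad A_k=\lambda_k(\lambda_k-2),\qquad r_k=\sqrt{\|\mathbf z_k\|^2+A_k(2f_k+H_k)} .$$

**Lemma 4.2.** *For $k\ge9$,*
$$\|\mathbf z_k\|^2+A_kH_k\le r_k^2\le\|\mathbf y_0\|^2,\qquad\big|r_k-\|\mathbf u_k\|\big|\le\lambda_k\sqrt{3H_k}.\tag{4.7}$$
*For $k\ge6N$,*
$$r_k^2-r_{k+1}^2\ge4NH_{k+1}.\tag{4.8}$$

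*Proof.* By (4.6), for every $k\geq0$,
$$\|\mathbf y_k\|^2-\|\mathbf u_{k+1}\|^2=2(\mathbf g_k,\mathbf u_{k+1})+\|\mathbf g_k\|^2\ge2f_{k+1}.\tag{4.9}$$
For $k\le8$ we have $\mathbf y_k=\mathbf u_k$ and $f_{k+1}=H_{k+1}\ge H_9$. Summing (4.9) over these $k$ gives
$$r_9^2=\|\mathbf u_9\|^2+9H_9\le\|\mathbf u_9\|^2+18H_9\le\|\mathbf y_0\|^2 .$$

Let $k\ge9$. From (4.3) and $\mathbf p_k=\mathbf d_k+\mathbf g_k$,
$$\mathbf z_{k+1}=\mathbf u_{k+1}+(\lambda_k-2)\mathbf d_k-\mathbf g_k=\mathbf z_k-\lambda_k\mathbf g_k .$$
Using (4.6) and $A_k\ge\lambda_k$, we find
$$\begin{aligned}\|\mathbf z_k\|^2-\|\mathbf z_{k+1}\|^2&=2\lambda_k(\mathbf g_k,\mathbf u_{k+1})+2A_k(\mathbf g_k,\mathbf d_k)+A_k\|\mathbf g_k\|^2\\&\ge2\lambda_kF(\mathbf y_k)+2A_k(f_{k+1}-f_k).\end{aligned}$$
By (4.5),
$$2\lambda_kF(\mathbf y_k)=2\lambda_k(H_k-\ell_k)\ge2\lambda_kH_{k+1}+A_k(H_{k+1}-H_k).$$
Combining these estimates with $f_{k+1}\le H_{k+1}$ gives
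$$r_k^2-r_{k+1}^2\ge\big(2\lambda_k-3(A_{k+1}-A_k)\big)H_{k+1}.$$
Here $0\le A_{k+1}-A_k=(\lambda_{k+1}-\lambda_k)(\lambda_{k+1}+\lambda_k-2)\le2\lambda_k/3$, and this difference vanishes for $k\ge6N$. This proves (4.8) and the first part of (4.7).

For the second part, the triangle inequality in $\mathbb R^{d+1}$ gives
$$\big|r_k-\|\mathbf u_k\|\big|^2\le(\lambda_k-1)^2\|\mathbf p_k\|^2+A_k(2f_k+H_k)\le3\lambda_k^2H_k .\qquad∎$$

Summing (4.8) alone would give the leading term $Q/(4N)$. The remaining factor of two comes from (4.5): the iterates cannot travel far unless $H_k$ drops, so the earlier values of $H_k$ must exceed the last one.

**Lemma 4.3.** *If $H_n>\tau$, then $n<Q/(8N)+28\sqrt Q+47$.*

*Proof.* We may assume $n\ge9$. By (4.7), $(\lambda_n-2)^2\le A_n<Q$, so $\lambda_n<\sqrt Q+2$. This settles the case $n\le6N$, where $n=3\lambda_n$.

Suppose $n>6N$. Write $\lambda=2N$, $\eta=H_n$ and $t_k=\lambda(n-k)$. Let $j$ be the least index with $j\ge6N$ and $H_{j+1}\le2\eta$. Then $j<n$, and (4.7) and (4.8) give
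$$4\eta\lambda(j-6N)\le D^2-r_j^2.\tag{4.10}$$

For $j<k\le n$, (4.5) and the Cauchy–Schwarz inequality give $\|\mathbf u_k-\mathbf u_n\|^2\le t_k(H_k-\eta)$. Since $H_k\le2\eta$ and $\sqrt6+\sqrt3<4.2$, (4.7) implies
$$r_k-r_n\le\sqrt{t_k(H_k-\eta)}+4.2\,\lambda\sqrt\eta.\tag{4.11}$$

Set $\sigma=\eta/(r_n+9\lambda\sqrt\eta)$, so that $0<\sigma\le\sqrt\eta$. We claim that
$$r_k\ge r_n+\sigma t_k\qquad(j\le k\le n).$$
The claim is trivial for $k=n$. Assume it for some $k>j$. Multiply (4.11) by $2\sigma$ and use $2ab\le a^2+b^2$ to obtain
$$2\sigma^2t_k\le\sigma^2t_k+H_k-\eta+8.4\,\sigma\lambda\sqrt\eta .$$
By the choice of $\sigma$,
$$H_k\ge\sigma\big(r_n+\sigma t_k+0.6\,\lambda\sqrt\eta\big)\ge\sigma\big(r_n+\sigma t_k+\sigma\lambda/2\big).$$
Then (4.8) gives
$$r_{k-1}^2\ge(r_n+\sigma t_k)^2+2\lambda H_k\ge(r_n+\sigma t_k+\sigma\lambda)^2,$$
which is the claim for $k-1$.

At $k=j$, the claim yields $r_j+9\lambda\sqrt\eta\ge\eta/\sigma+\sigma t_j\ge2\sqrt{\eta t_j}$. Square this and add (4.10). Since $r_j\le D$,
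$$4\eta\lambda(n-6N)\le D^2-r_j^2+(r_j+9\lambda\sqrt\eta)^2\le(D+9\lambda\sqrt\eta)^2 .$$
As $D^2/\eta<Q$ and $6N=3\lambda$, we conclude that
$$n<\frac Q{4\lambda}+\frac92\sqrt Q+\frac{93}4\lambda .$$
The bound $\lambda<\sqrt Q+2$ completes the proof. ∎

### 4.2. An energy-stable relay scheme

**Algorithm 4.1 (Relay).** Let $\mathbf y_0$ be an initial position with the smallest value of $F$. If $\mathbf g_0=0$, leave all states unchanged. Otherwise keep the masses fixed and, for $k=1,2,\dots$, do the following.

1. Compute $\mathbf y_k$ and $H_k$ from (4.1) and (4.3).
2. Choose as *scout* an agent $i$ with the largest energy $\mathcal E_i^{k-1}$.
3. Set $\mathbf x_i^k=\mathbf y_k$. Take $\mathbf v_i^k$ in the direction of this displacement, or in any direction if the displacement vanishes, with speed determined by $K_i^k=\mathcal E_i^{k-1}-H_k$.
4. Leave the states of the other agents unchanged.

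Each step evaluates $F$ and $\nabla F$ at one new point. The update is asynchronous: $\mathbf x_i^k=\mathbf x_i^{k-1}+h_i^k\mathbf v_i^k$ with individual time steps $h_i^k\ge0$, which vanish for the waiting agents.

**Theorem 4.1.** *Let $N\ge2$. From any initial state, Algorithm 4.1 is well defined, explicit and energy stable on $\mathcal F_1$, and*
$$\sum_{k\ge0}\|\nabla F(\mathbf y_k)\|^2\le4\big(F(\mathbf y_0)-\inf F\big).$$
*If $F\in\mathcal C_1$ has a minimizer within distance $D$ of $\mathbf y_0$, then for every $\tau>0$ the algorithm reaches tolerance $\tau$ within*
$$\bar n=\big\lfloor Q/(8N)+30\sqrt Q+50\big\rfloor$$
*steps. It does not need to know $D$ or $\tau$.*

*Proof.* Assume $\mathbf g_0\ne0$, the other case being trivial. We show by induction that
$$\frac1N\sum_i\mathcal E_i^{k-1}\ge H_k+\tfrac12\|\mathbf g_0\|^2 .\tag{4.12}$$
For $k=1$, the right side equals $F(\mathbf y_0)$, which is at most every $\mathcal E_i^0$.

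If (4.12) holds at $k$, the scout has $\mathcal E_i^{k-1}>H_k$. Its speed is therefore well defined and positive. Its new energy is
$$\mathcal E_i^k=\mathcal E_i^{k-1}-H_k+F(\mathbf y_k)=\mathcal E_i^{k-1}-\ell_k\le\mathcal E_i^{k-1}.$$
The other energies do not change. By (4.4), the mean energy falls by $\ell_k/N\le H_k-H_{k+1}$. This proves (4.12) at $k+1$, and with it the energy law.

The gradient estimate follows by summing (4.4), since $H_k\ge\inf F$. The bound on the number of steps follows from Lemma 4.3 and $F(\mathbf y_{\bar n})\le H_{\bar n}$. ∎

Theorem 3.1, Lemma 3.2 and Theorem 4.1 together prove (1.1).

**Remark 4.1.** On an incline with gradient $\mathbf g$, the steady motion of (4.3) is $\mathbf d_k=-2N\mathbf g$. Each turn as scout costs $2N^2\|\mathbf g\|^2$, exactly the potential energy released in $N$ steps.

**Remark 4.2.** The order of operations in Definition 2.1 matters. If the cap $2N$ is removed from $\lambda_k$, the same proofs give $F(\mathbf y_k)\le F(\mathbf y_0)$ and, on $\mathcal C_1$, an error $O(D^2/k^2)$. A single agent could visit these points at constant energy if it were allowed to choose its speed after seeing $F(\mathbf y_k)$.

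### 4.3. A common time step

In [2], all agents share one time step and the total mass is conserved. These requirements do not change (1.1). The following construction uses extreme values of $w$ and $\epsilon$, and its purpose is only to establish sharpness in that setting.

**Theorem 4.2.** *Given $N\ge2$ and $D,\tau,h>0$, let all agents start at rest from a point $\mathbf y_0$, with masses summing to one. There are $w,\epsilon>0$ and an explicit first-order scheme, energy stable on $\mathcal F_1$ with $w_i=w$, such that*
$$\mathbf x_i^{n+1}=\mathbf x_i^n+h\mathbf v_i^{n+1},\qquad m_i^n\ge0,\qquad\sum_im_i^n=1 .$$
*It reaches tolerance $\tau$ within $\bar n$ steps on every $F\in\mathcal C_1$ with a minimizer within distance $D$ of $\mathbf y_0$.*

*Proof.* A move of length $a$ with new mass $m$ has kinetic energy $\mu(m)a^2/2$, where $\mu(m)=(m+\epsilon)/(wh^2)$. For a small $\xi\in(0,1)$, choose $wh^2=\xi^2/(2ND^2)$ and $\epsilon=\xi wh^2$. Then $\mu(0)=\xi$, and $\mu(m)\ge D^2/\xi^2$ whenever $m\ge1/(2N)$.

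Modify Algorithm 4.1 as follows, treating every step $k\ge9$ as inertial.

- If $\mathbf y_k$ is closer than $\xi$ to the scout, change $\mathbf p_k$ and $\mathbf y_k$ by the same vector, of norm at most $\xi$, so that the distance becomes $\xi$. Compute $H_k$ from the modified $\mathbf p_k$.
- The scout moves to $\mathbf y_k$ with the mass $m\in[0,\frac12]$ that makes its kinetic energy $\mathcal E_i^{k-1}-H_k$. If there is no such mass, all agents instead stop permanently.
- The other agents share the remaining mass equally. Each such agent $j$ moves along the first coordinate axis by the distance $a\ge0$ that solves
$$\|\nabla F(\mathbf x_j^{k-1})\|\,a+\tfrac12\big(1+\mu(m_j^k)\big)a^2=K_j^{k-1}.$$

By (4.2), the scout's energy does not increase. By Taylor's formula, each other agent loses an amount between $0$ and $2\|\nabla F(\mathbf x_j^{k-1})\|a+a^2$. Stopping does not increase any energy either. Hence the scheme is energy stable on $\mathcal F_1$.

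Now let $F\in\mathcal C_1$ be normalized as in §4.1. We may assume $F(\mathbf y_0)>\tau$, so that $\|\mathbf g_0\|\ge\tau/D$. All energies are at most $F(\mathbf y_0)\le D^2/2$. Every agent other than the scout has mass at least $1/(2N)$, so its move has length $a\le\xi$.

Consider the steps $k\le\bar n$, up to the first stop if there is one. Below, the implied constants depend only on $N$, $D$ and $\tau$. The recursion for $\mathbf u_k,\mathbf p_k,\mathbf y_k$ is linear in these vectors and the gradients, and $\nabla F$ is $1$-Lipschitz with $\nabla F(0)=0$. By induction over at most $\bar n$ steps, these vectors are $O(1)$ and differ by $O(\xi)$ from those of the unmodified iteration. The same follows for $H_k$ and $\ell_k$. All positions are $O(1)$, so each short move loses $O(\xi)$ energy.

Consequently (4.12) holds up to an error $O(\xi)$. For small $\xi$, the scout therefore has
$$\frac{\tau^2}{4D^2}\le\mathcal E_i^{k-1}-H_k\le\frac{D^2}2 .$$
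Its move has length between $\xi$ and $O(1)$. For small $\xi$, the required value of $\mu$ thus lies in $[\xi,D^2/\xi^2]\subset[\mu(0),\mu(\frac12)]$, and no stop occurs.

Finally, $\bar n$ strictly exceeds the bound in Lemma 4.3. That lemma therefore gives a $\tau'<\tau$, independent of $F$, such that the unmodified iteration has $H_{\bar n}\le\tau'$. For small $\xi$, the modified one has $F(\mathbf y_{\bar n})\le\tau'+O(\xi)\le\tau$. ∎

### 4.4. Swarms without inertia

The order in (1.1) can also be attained with no kinetic energy at all. For swarms released at rest, inertia thus improves the worst-case step count by at most a constant factor.

**Theorem 4.3.** *For $N\ge2$ and $Q>4$, there is an explicit first-order rule for moving the agents such that $F(\mathbf x_i^{n+1})\le F(\mathbf x_i^n)$ for all $i$, all $n$ and every $F\in\mathcal F_1$. If $F\in\mathcal C_1$ has a minimizer within distance $D$ of the best initial position, the rule reaches tolerance $\tau$ within $O(Q/N+\sqrt Q)$ steps, with an absolute implied constant.*

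*Proof.* Let $M=\min\{N,\lceil\sqrt Q\rceil\}$. If $M<18$, then $Q=O(Q/N+\sqrt Q)$. By (4.9), gradient descent with unit step by the best agent then suffices.

Otherwise, proceed in rounds of $M$ steps. In each round, start the iteration of §4.1 from the best position $\mathbf a$, and send agent $k$ to $\mathbf y_k$ at step $k$, for $k=1,\dots,M$. Since $F(\mathbf y_k)\le H_k\le F(\mathbf a)$, no agent moves uphill. The next round starts from the best point $\mathbf a'$ among $\mathbf y_1,\dots,\mathbf y_M$. The waiting agents play a role similar to the memory in the nonmonotone line search of [14].

Let $F\in\mathcal C_1$ be normalized as in §4.1. For $k\ge9$, the point $\mathbf y_k$ lies on the segment from $\mathbf u_k$ to $\mathbf z_k$. By (4.7), (4.9) and induction, $\|\mathbf y_k\|\le\|\mathbf a\|$ for all $k$. Hence $\|\mathbf a\|\le D$ in every round.

Put $\Theta=F(\mathbf a)-H_M$, so that $\Theta\le F(\mathbf a)-F(\mathbf a')$. We have $\mathbf d_k=-\mathbf g_k$ for $k\le8$, and $\|\mathbf p_{k+1}\|^2\le\|\mathbf d_k\|^2+\|\mathbf g_k\|^2$ for all $k$. Lemma 4.1 then gives
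$$\sum_{k<M}\|\mathbf d_k\|^2\le\frac{M\Theta}3,\qquad\sum_{k\le M}\|\mathbf p_k\|^2\le M\Theta .$$
Choose $k\in[M/2,M]$ with $\|\mathbf p_k\|^2\le2\Theta$. Then
$$\|\mathbf z_k-\mathbf a\|\le M\sqrt{\Theta/3}+\tfrac M3\sqrt{2\Theta}\le2M\sqrt\Theta .$$
Since $A_k\ge M^2/108$, (4.7) yields
$$\frac{M^2}{108}F(\mathbf a')\le A_kH_k\le\|\mathbf a\|^2-\|\mathbf z_k\|^2\le\min\big\{D^2,\ 4DM\sqrt\Theta\big\}.$$
With $B=(432D/M)^2$, it follows that $F(\mathbf a')\le B$ and $F(\mathbf a')^2\le B\big(F(\mathbf a)-F(\mathbf a')\big)$. Unless $F(\mathbf a')=0$, this implies
$$\frac1{F(\mathbf a')}-\frac1{F(\mathbf a)}\ge\frac1{B+F(\mathbf a')}\ge\frac1{2B}.$$
Thus $\lceil2B/\tau\rceil$ rounds suffice. They take $O(Q/M+M)=O(Q/N+\sqrt Q)$ steps. ∎

## 5. Conclusion

For explicit swarms of $N\ge2$ agents released at rest from one point, energy-stable minimization of smooth convex objectives takes $Q/(8N)+O(\sqrt Q)$ steps in the worst case. Nesterov's complexity requires at least of order $\sqrt Q$ agents, and that many suffice. Mass exchange within the iteration of Gu and Wang cannot produce this gain in $N$, whereas letting agents move on the strength of one another's evaluations attains it.

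We have not shown that the dependence on the initial kinetic energy in Theorem 3.1 is sharp when $K$ is comparable to $\tau$ or larger. Implicit schemes and line searches with trial points lie outside Definition 2.1. On nonconvex objectives, the relay scheme retains the energy law and the gradient estimate of Theorem 4.1, but we make no claim that it finds a global minimum.

## References

[1] J. Lu, E. Tadmor, A. Zenginoğlu, Swarm-based gradient descent method for non-convex optimization, *Commun. Amer. Math. Soc.* 4 (2024).

[2] X. Gu, Q. Wang, Energy-stable swarm-based inertial algorithms for optimization, arXiv:2507.09909 (2025).

[3] M. Teboulle, Y. Vaisbourd, An elementary approach to tight worst case complexity analysis of gradient based methods, *Math. Program.* 201 (2023).

[4] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, 2004.

[5] A. Nemirovski, D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

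[6] D. Kim, J. A. Fessler, Optimized first-order methods for smooth convex minimization, *Math. Program.* 159 (2016).

[7] Y. Drori, The exact information-based complexity of smooth convex minimization, *J. Complexity* 39 (2017).

[8] N. Hallak, Optimal acceleration from arbitrary first-order histories, arXiv:2612.28443 (2026).

[9] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, *Math. Program.* (2025).

[10] J. Ma, J. Zhang, A lower bound for the heavy-ball method on smooth convex functions, arXiv:2609.08656 (2026).

[11] J. Ma, Y. Chen, A lower bound for stepsize-based acceleration of gradient descent, arXiv:2608.10418 (2026).

[12] A. Beck, M. Teboulle, Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems, *IEEE Trans. Image Process.* 18 (2009).

[13] Y. Drori, M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, *Math. Program.* 145 (2014).

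[14] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal.* 23 (1986).
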